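# On the complexity of the discrete obstacle control problem

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C26, 90C33, 90C60, 49J40.

*Key words and phrases.* Bilevel programming, discrete obstacle problem, global optimization, submodularity, M-matrix, NP-hardness.

**Abstract**

In this article we ask when the optimal control of a discrete obstacle problem, a nonconvex bilevel program, can be solved exactly and globally in polynomial time. We consider the finite difference Laplacian on a grid with $m$ nodes, an arbitrary obstacle and a tracking objective with control cost $c$. In one space dimension the problem is polynomially solvable for all data. In higher dimensions it is NP-hard for every $c$. It becomes polynomially solvable, however, if $c\ge 36m^2$ and the desired state exceeds the uncontrolled state by a sufficiently uniform amount, although there may still be exponentially many local solutions. The exponent is sharp: for a constant excess, exact solution is NP-hard when $c$ is of order $m^\beta$ with $0<\beta<2$. In the scaling of the underlying elliptic problem, the condition on $c$ is mesh independent in the plane but not in three dimensions. The algorithm rests on a hidden submodularity. It also applies to every M-matrix if the state cost is linear and nonincreasing.

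## 1 Introduction

Bilevel programs of the form $\min\{F(x,y)\mid y\in S(x)\}$ are NP-hard already for linear data [10]. Much of their theory is therefore concerned with stationarity conditions. General hardness results say little, however, about the structured problems for which these conditions are used. A standard model is the control of a discrete obstacle problem,

$$\min\Big\{\tfrac12\|y-z\|^2+\tfrac c2\|x\|^2 \;\Big|\; y=S(x),\ x\in\mathbb R^m\Big\},\tag{1}$$

where

$$S(x):=\arg\min_y\big\{\tfrac12\langle y,Ay\rangle-\langle x,y\rangle\mid y\ge\psi\big\}.\tag{2}$$

Here, $x$ is a force, $y$ the state, $z$ the desired state, $\psi$ the obstacle and $c>0$. The matrix $A$ is symmetric and positive definite with nonpositive off-diagonal entries. The continuous version of (1) goes back to Mignot and Puel [14, 15].

Global solutions of (1) are accessible when the problem is convex in disguise. This happens for $z\le\psi$, as observed by Mignot [14]. It also happens for $\psi=0$: Henrion and Surowiec ([9], Th. 4.2) used M-stationarity conditions to reduce this case to a convex quadratic program. Christof and Wachsmuth [4] obtained such a reduction in function space for subharmonic obstacles, which correspond to $A\psi\le0$. For general obstacles, Ahmad Ali, Deckelnick and Hinze [1] gave a sufficient condition for a computed stationary point to be globally optimal. We are not aware of earlier work determining the complexity of (1).

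The aim of this paper is to find out how far global solvability extends beyond convexity. Let $A$ be the finite difference Laplacian on $\{1,\dots,n\}^d$, put $m=n^d$, and allow arbitrary obstacles. We prove the following.

1. For $d=1$, problem (1) is solvable in polynomial time for all $z$ and $c$ (Theorem 4.1).
2. For $d\ge2$, it is solvable in polynomial time if $c\ge36m^2$ and the vector $r:=z-S(0)$ is positive with $\max r\le(8c/m^2)\min r$ (Theorem 4.3). This class contains problems with $2^{\lfloor m/2\rfloor}$ strict local solutions.
3. For $d\ge2$ and $c$ of order $m^\beta$, $0<\beta<2$, exact solution is NP-hard even if $r=(1,\dots,1)$ (Theorem 4.5).
4. For $d\ge2$ and unrestricted $z$, the problem is NP-hard for every choice of $c$ (Theorem 4.6).

An elliptic control problem on the unit cube with cost parameter $\gamma$ leads to $c=\gamma(n+1)^4$. For desired states as in item 2, the planar problem with $\gamma\ge36$ is therefore solvable in polynomial time over all meshes. In three dimensions it is NP-hard for every fixed $\gamma$.

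Item 2 has three ingredients. First, after a nonlinear change of the control variable, the reduced objective becomes submodular on a box containing all solutions, provided that certain Green's matrices satisfy $G^2\le\tau G$ with $\tau^2\le c$. Second, this inequality holds with $\tau=6m$ for every contact set. This is a discrete form of the theorem of Cranston and McConnell [6] on the lifetime of conditioned Brownian motion. Inequalities of this type are known to yield positivity for noncooperative elliptic systems [16]. Third, we give an exact minimization algorithm. The discretization method for continuous submodular functions [3] is polynomial only in the inverse of the accuracy. We remove this dependence by showing that, in each coordinate, the nearly optimal points occupy at most $m+1$ short intervals.

Submodularity has also been used for quadratic programs with indicator variables whose Hessian is an M-matrix [2]. Those results do not cover (1), since eliminating the control leads to the Hessian $I+cA^2$, which in general has positive off-diagonal entries.

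## 2 Basic Concepts and Notation

Inequalities between vectors or matrices are understood entrywise, as are $x\vee x'$, $x\wedge x'$ and $x^\pm:=(\pm x)\vee0$. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. A mapping is *isotone* if it preserves the order. All input data are rational and encoded in binary. To *solve* a problem means to compute an exact global solution.

An *M-matrix* is an invertible matrix with nonpositive off-diagonal entries and nonnegative inverse. A symmetric M-matrix is positive definite and is called a *Stieltjes matrix*. For any M-matrix $A$ we define $y=S(x)$ by

$$y\ge\psi,\qquad\lambda:=Ay-x\ge0,\qquad\langle\lambda,y-\psi\rangle=0,\tag{3}$$

which agrees with (2) in the symmetric case. For $D\subseteq\{1,\dots,m\}$, let $G_D$ be the inverse of the principal submatrix $A_{DD}$, extended by zeros to an $m\times m$ matrix. Put $G:=A^{-1}$. The following facts are classical.

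**Proposition 2.1** (see [5]). *Let $A$ be an M-matrix. Its principal submatrices are M-matrices, and $0\le G_D\le G_{D'}$ for $D\subseteq D'$. System (3) has a unique solution, which is the least element of $\{y\mid y\ge\psi,\ Ay\ge x\}$.*

It follows that $S$ is isotone, can be evaluated by linear programming, and satisfies

$$S(0)-Gx^-\le S(x)\le S(0)+Gx^+.\tag{4}$$

The *free set* $D(x):=\{i\mid S_i(x)>\psi_i\}$ increases with $x$. Define

$$S_D(x):=\psi+G_D(x-A\psi),\qquad C_D:=\{x\mid S_D(x)\ge\psi,\ AS_D(x)\ge x\}.$$

Then $S=S_D$ on the polyhedron $C_D$, and $x\in C_{D(x)}$ for all $x$. In particular, $S$ is continuous. Problem (1) has a solution by coercivity.

**Definition 2.2.** *A function $f$ on a product of subsets of $\mathbb R$ is **submodular** if $f(v\vee v')+f(v\wedge v')\le f(v)+f(v')$ for all $v,v'$.*

We shall use two algorithmic results and two facts on planar graphs.

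**Theorem 2.3** ([8], Ch. 10, and [11]). *A rational-valued submodular function on a product of finite sets $T_1,\dots,T_k\subset\mathbb Q$, given by an evaluation oracle, can be minimized in time polynomial in $\sum_i|T_i|$ and in the encoding length of its values. Convex quadratic programs can be solved in polynomial time.*

The first assertion is submodular minimization over a lattice family, with $v$ represented by the set $\{(i,t)\mid t\in T_i,\ t\le v_i\}$.

**Theorem 2.4** ([7], [17]). *It is NP-hard to compute the independence number $\alpha(H)$ of a simple planar graph $H$ of maximum degree three. If $H$ has $N$ vertices, one can compute in polynomial time a drawing of $H$ in a square of side $O(N)$ in $\mathbb Z^2$ in which the edges are internally disjoint grid paths.*

The next lemma contains the part of the stationarity conditions of [9] that we need.

**Lemma 2.5.** *Let $A$ be a Stieltjes matrix and let $(x,y)$ solve (1).*

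1. *If $y_i=\psi_i$, then $x_i=\min\{(Ay)_i,0\}$. In particular, $\lambda_i>0$ implies $x_i=0$.*
2. *If $\lambda_i=0$, then $(y-z+cAx)_i\ge0$, with equality if $y_i>\psi_i$.*

*Proof.* If $y_i=\psi_i$, then $x_i$ may be replaced by any number not exceeding $(Ay)_i$ without changing the state. If $\lambda_i=0$, then $(x+tAe_i,\,y+te_i)$ satisfies (3) for all $t\ge\psi_i-y_i$. Differentiating the objective at $t=0$ gives the second assertion. □

## 3 Hidden submodularity

### 3.1 An exact algorithm

Let $A$ be an M-matrix, $B\ge0$ an $m\times k$ matrix, $V=[l,u]\subset\mathbb R^k$ a box and $F$ a quadratic polynomial. We put

$$f(v):=F(v,S(Bv)),\qquad f_D(v):=F(v,S_D(Bv)),\qquad f^*:=\min_Vf.$$

We assume that a number $c>0$ is given with the following properties.

**(H1)** The mapping $p(v):=cv-\nabla f_D(v)$, where $D=D(Bv)$, is isotone on $V$.

**(H2)** The matrix $\nabla^2f_D-\frac c2I$ is positive semidefinite for every $D$.

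**Lemma 3.1.** *Under (H1), $f$ is submodular on $V$, and $\Phi:=f-\frac c2\|\cdot\|^2$ is concave in each variable on $V$.*

*Proof.* Along a segment $s\mapsto v+se_i$ the free set increases, so it changes only finitely often. Hence

$$\Phi(v+te_i)-\Phi(v)=-\int_0^tp_i(v+se_i)\,ds\qquad(t\ge0).$$

By (H1), this increment is nonincreasing in $v$. Since $\Phi$ is continuous, it is concave in each variable. Adding the coordinates of $v-v\wedge v'$ one at a time to the points $v\wedge v'\le v'$, we also obtain

$$\Phi(v\vee v')-\Phi(v')\le\Phi(v)-\Phi(v\wedge v').$$

A separable term does not affect this inequality. □

The following observation is what makes an exact algorithm possible.

**Lemma 3.2.** *Assume (H1) and (H2). For every $i$ and every $\eta\ge0$, the set $\{v_i\mid v\in V,\ f(v)\le f^*+\eta\}$ is covered by $m+1$ intervals of length $4\sqrt{\eta/c}$.*

*Proof.* We start with an argument of Topkis [18]. For $t$ in the indicated set, the minimizers of $f$ on the slice $\{v\in V\mid v_i=t\}$ form a compact set which is closed under $\wedge$. Let $v(t)$ be its least element. If $t<t'$, then $v(t)\wedge v(t')$ and $v(t)\vee v(t')$ belong to the slices at $t$ and $t'$, respectively. By submodularity they are minimizers there. Thus $v(t)\le v(t')$.

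Consequently, the sets $D(Bv(t))$ form a chain, and at most $m+1$ of them are distinct. Suppose that $t$ and $t'$ give the same set $D$. As $C_D$ is convex, $f=f_D$ on the segment joining $v(t)$ and $v(t')$. At its midpoint, (H2) gives

$$f^*\le f^*+\eta-\tfrac c{16}\|v(t)-v(t')\|^2 .$$

Therefore $|t-t'|\le4\sqrt{\eta/c}$. □

**Theorem 3.3.** *Under (H1) and (H2), a global minimizer of $f$ on $V$ can be computed in polynomial time.*

*Proof.* For $\delta>0$, the points $l_i+j\delta$, $j\in\mathbb N$, cut $[l_i,u_i]$ into closed intervals, which we call $\delta$-pieces. Fix a global minimizer $v^*$. For each $i$ the algorithm maintains a list of $\delta$-pieces, one of which contains $v_i^*$. Initially $\delta=1+\max_i(u_i-l_i)$, and each list has one member.

In one round, let $T_i$ be the set of endpoints in the $i$-th list. Put $T:=T_1\times\dots\times T_k$ and $\eta:=kc\delta^2/8$. By Lemma 3.1 and Theorem 2.3 we can compute

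$$\mu:=\min_Tf,\qquad\mu_i(t):=\min\{f(v)\mid v\in T,\ v_i=t\}\quad(t\in T_i).$$

We retain the pieces which have an endpoint $t$ with $\mu_i(t)\le\mu+\eta$. Then we halve $\delta$ and subdivide the retained pieces.

To see that $v^*$ is not lost, choose in each list a piece containing $v^*_i$. By the concavity in Lemma 3.1, moving one coordinate to the better endpoint of its piece increases $f$ by at most $c\delta^2/8$. Doing so for all coordinates in turn, we find $v^\circ\in T$ with

$$f^*\le\mu\le f(v^\circ)\le f^*+\eta.\tag{5}$$

Hence $\mu_i(v_i^\circ)\le\mu+\eta$, and the chosen pieces are retained.

Next, if $\mu_i(t)\le\mu+\eta$, then $\mu_i(t)\le f^*+2\eta$ by (5). By Lemma 3.2, all such $t$ lie in $m+1$ intervals of length $2\sqrt k\,\delta$. Each interval contains at most $2\sqrt k+2$ endpoints. After subdivision, every list therefore has at most $8(m+1)(\sqrt k+1)$ members. Thus polynomially many rounds take polynomial time.

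Finally, let $f_D^*$ be the minimum of $f_D$ on the polyhedron $\{v\in V\mid Bv\in C_D\}$, whenever the latter is nonempty. Then $f^*=\min_Df_D^*$. The numbers $f^*_D$ are optimal values of convex quadratic programs of uniformly polynomial size. Hence two distinct ones differ by more than $2^{-L}$, where $L$ is a fixed polynomial in the input size. After polynomially many rounds we have $\eta\le2^{-L}$. Let $v$ then minimize $f$ on $T$, and put $D=D(Bv)$. By (5), $f_D^*\le f^*+\eta$, so that $f_D^*=f^*$. It remains to solve this single convex quadratic program. □

### 3.2 Linear and tracking objectives

We first apply Theorem 3.3 to the problem with linear state cost

$$\min\big\{\tfrac c2\|x\|^2-\langle q,y\rangle\mid y=S(Bx),\ x\in X\big\},\tag{6}$$

where $X$ is a box or $\mathbb R^k$. If $q\le0$, Proposition 2.1 allows one to relax $y=S(Bx)$ to $y\ge\psi$, $Ay\ge Bx$, which gives a convex problem. The opposite sign is the nonconvex one.

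**Theorem 3.4.** *Problem (6) is solvable in polynomial time for every M-matrix $A$, every obstacle $\psi$ and all $B\ge0$, $q\ge0$, $c>0$.*

*Proof.* If $X=\mathbb R^k$, comparison with $x=0$ and (4) show that every solution satisfies $\|x\|\le2\|B^TG^Tq\|/c$. We may therefore assume that $X$ is a box. We have $\nabla^2f_D=cI$ and $p(x)=B^TG_{D(Bx)}^Tq$. The latter is isotone by Proposition 2.1, so Theorem 3.3 applies. □

For the tracking objective, the Hessian on $C_D$ is $cI+G_D^2$. Its off-diagonal entries have the wrong sign for submodularity. The remedy is to use $x+\kappa y$, with a suitable $\kappa>0$, as the decision variable.

**Theorem 3.5.** *Let $A$ be a Stieltjes matrix, let $\tau>0$ be given with $\tau^2\le c$, and put $\kappa:=\tau/c$. Denote by $\tilde G_D$ the matrices $G_D$ associated with $\tilde A:=A+\kappa I$. Assume the following conditions:*

- *$\tilde G_D^2\le\tau\tilde G_D$ for all $D$.*
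- *The vector $r:=z-S(0)$ is positive and satisfies $2G^2r\le cr$.*

*Then (1) is solvable in polynomial time.*

*Proof.* We first show that every solution $(x,y)$ satisfies

$$0\le x\le\hat x:=Gr/c.\tag{7}$$

If $x_i>0$, then $y_i>\psi_i$ by Lemma 2.5. The sign pattern of $A$ then gives $c(Ax^+)_i\le c(Ax)_i=(z-y)_i$. For all other indices, $(Ax^+)_i\le0$. Similarly, if $x_i<0$, then $\lambda_i=0$ and $c(Ax^-)_i\le-c(Ax)_i\le(y-z)_i$, while $(Ax^-)_i\le 0$ for all other indices. Together with (4), this yields

$$cx^+\le G(z-y)^+\le G(r+Gx^-),\qquad cx^-\le G(y-z)^+\le G(Gx^+-r)^+.$$

The first inequality implies $Gx^+-r\le G^3x^-/c$. The second then gives $x^-\le(G^2/c)^2x^-$. Thus $x^-\le tr$ implies $x^-\le tr/4$. Since $r>0$, we conclude that $x^-=0$, and (7) follows.

Let $\tilde S$ be the solution mapping for $\tilde A$ and the obstacle $\psi$. By (3), $y=S(x)$ if and only if $y=\tilde S(x+\kappa y)$. Hence $x\mapsto v:=x+\kappa S(x)$ is an isotone bijection of $\mathbb R^m$ with inverse $v\mapsto v-\kappa\tilde S(v)$. In view of (7), it suffices to minimize

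$$f(v)=\tfrac12\|\tilde S(v)-z\|^2+\tfrac c2\|v-\kappa\tilde S(v)\|^2$$

over the box $V:=[\kappa S(0),\ \hat x+\kappa S(\hat x)]$. We verify (H1) and (H2) for $\tilde A$ and $B=I$. Note that $c\kappa^2=\kappa\tau\le1$.

For every $\xi\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\|\xi\|^2\le\big(\kappa^2+\tfrac1c\big)\big(\|\tilde G_D\xi\|^2+c\|\xi-\kappa\tilde G_D\xi\|^2\big)\le\tfrac2c\langle\xi,\nabla^2f_D\,\xi\rangle .$$

This is (H2). Writing $y=\tilde S(v)$, with free set $D$, we compute

$$p(v)=\tau y+\tilde G_D\,q(v),\qquad q(v):=z+\tau v-(1+\kappa\tau)y .$$

For $v\in V$ we have $v\ge\kappa S(0)$ and, by (4), $y\le S(\hat x)\le S(0)+r/2$. Therefore

$$q(v)\ge r-(1+\kappa\tau)r/2\ge0 .$$

Now follow a segment in $V$ with direction $\xi\ge0$. The free set increases and changes only finitely often. At each change, $p$ can only jump upwards, because $y$ and $q$ are continuous, $q\ge0$, and $\tilde G_D$ increases with $D$. Between the changes, the derivative of $p$ is

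$$\big(2\tau\tilde G_D-(1+\kappa\tau)\tilde G_D^2\big)\xi\ge0 .$$

This proves (H1), and Theorem 3.3 applies. □

## 4 The finite difference Laplacian

For a set $\Lambda\subset\mathbb Z^d$ of $m$ nodes, the Laplacian $A$ has diagonal entries $2d$, entries $-1$ for neighbouring nodes, and zeros elsewhere. It is a Stieltjes matrix with $A\mathbf 1\ge0$.

### 4.1 Polynomially solvable cases

In one dimension no assumption on the data is needed, because a node with positive contact force separates the problem. A similar shortest path construction is used in [12] for tridiagonal quadratic programs with indicator variables.

**Theorem 4.1.** *If $A$ is a tridiagonal Stieltjes matrix, then (1) is solvable in polynomial time for all $\psi$, $z$ and $c>0$.*

*Proof.* For $0\le a<b\le m+1$, compute the unique solution $y^{ab}$ of the convex program

$$\min\Big\{\sum_{a<i<b}\big[\tfrac12(y_i-z_i)^2+\tfrac c2(Ay)_i^2\big]\;\Big|\;y\ge\psi,\ y_i=\psi_i\text{ unless }a<i<b\Big\}.$$

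Every sequence of break points $0=a_0<\dots<a_{s+1}=m+1$ defines a feasible pair for (1). Between consecutive break points $a,b$ we put $y_i=y_i^{ab}$ and $x_i=(Ay)_i$. At an interior break point we put $y_i=\psi_i$ and $x_i=\min\{(Ay)_i,0\}$. The cost of this pair is a sum of terms, each depending on at most three consecutive break points. The cheapest sequence is thus found as a shortest path in the acyclic graph with vertices $(a,b)$ and arcs $(a,b)\to(b,b')$.

It remains to show that a solution $(x,y)$ of (1) arises in this way. Take the indices with $\lambda_i>0$ as interior break points. Between consecutive break points $a,b$ we have $x_i=(Ay)_i$. Perturb $y$ slightly there, keeping $y\ge\psi$ and $x_i=(Ay)_i$, and leave all other components of $x$ and $y$ fixed. The only multipliers which can change are $\lambda_a$ and $\lambda_b$, and they remain positive. Hence this part of $y$ is a local solution of the convex program, and so it agrees with $y^{ab}$. The values of $x$ at the break points are given by Lemma 2.5. □

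In higher dimensions we need the first condition of Theorem 3.5 for all sets $D$, however irregular. The following is a discrete version of the Cranston–McConnell inequality. The decomposition into dyadic level sets is taken from [6].

**Proposition 4.2.** *Let $A$ be the Laplacian on $\Lambda\subset\mathbb Z^d$, $d\ge2$, and let $\tilde G_D$ be associated with $A+\kappa I$, where $\kappa\ge0$. Then, for all $D\subseteq\Lambda$,*

$$\tilde G_D\mathbf 1\le\tfrac14|D|\,\mathbf 1,\qquad\tilde G_D^2\le6|D|\,\tilde G_D .$$

*Proof.* Extend $\phi:=\tilde G_D\mathbf 1$ by zero to $\mathbb Z^d$. For an edge $e$, let $\phi_e$ be the absolute difference of $\phi$ along $e$. For $0<t<\max\phi$, put $E_t:=\{\phi>t\}$ and let $\partial E_t$ be its edge boundary. Summing the equation for $\phi$ over $E_t$ gives $\sum_{e\in\partial E_t}\phi_e\le|E_t|$. The Loomis–Whitney inequality [13] gives $|\partial E_t|\ge2d|E_t|^{1-1/d}\ge2d|E_t|^{1/2}$. By the Cauchy–Schwarz inequality,

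$$4d^2\le\sum_{e\in\partial E_t}\phi_e^{-1}.$$

An edge $e$ belongs to $\partial E_t$ for $t$ in an interval of length $\phi_e$, and at most $2d|D|$ edges meet $D$. Integration over $t$ yields $4d^2\max\phi\le2d|D|$. This proves the first assertion.

For the second one, we work with vectors on $D$ and put $M:=(A+\kappa I)_{DD}$. Proposition 2.1 gives a comparison principle: if $Ma\le Mb$ on $U\subseteq D$ and $a\le b$ on $D\setminus U$, then $a\le b$. Let $h$ be a column of $M^{-1}$, so that $h\ge0$ and $Mh\ge0$. For $k\in\mathbb Z$ define

$$D_k:=\{2^k\le h<2^{k+1}\},\qquad U_k:=\{2^{k-1}<h<2^{k+2}\}.$$

For nonempty $D_k$, put $u_k:=M^{-1}\mathbf 1_{D_k}$, $\mu_k:=\max_{D_k}u_k$ and $h_k:=2^{-k}h$. Comparison on $D\setminus D_k$ with $\mu_k\mathbf 1$ and with $\mu_kh_k$ shows that

$$u_k\le\mu_k\,(\mathbf 1\wedge h_k).$$

We have $\min\{1,s\}\le(3+s)/7$ whenever $s\le1/2$ or $s\ge4$. Comparison on $U_k$ therefore gives

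$$u_k\le\tilde G_{U_k}\mathbf 1+\tfrac{\mu_k}7(3\cdot\mathbf 1+h_k).$$

On $D_k$ this implies $\mu_k\le\frac14|U_k|+\frac57\mu_k$, that is, $\mu_k\le\frac78|U_k|$. Each node lies in at most three of the sets $U_k$. Hence

$$M^{-1}h\le\sum_k2^{k+1}u_k\le2\sum_k\mu_k\,h\le\tfrac{21}4|D|\,h.\qquad\square$$

**Theorem 4.3.** *Let $A$ be the Laplacian on any set of $m$ nodes in $\mathbb Z^d$, $d\ge2$, and let $\psi$ be arbitrary. Assume that $c\ge36m^2$ and that $r:=z-S(0)$ is positive with $2G^2r\le cr$. Then (1) is solvable in polynomial time. For positive $r$, the last inequality holds in particular if $\max r\le(8c/m^2)\min r$.*

*Proof.* By Proposition 4.2, Theorem 3.5 applies with $\tau=6m$. The same proposition, with $\kappa=0$, gives $G^2r\le\frac{m^2}{16}(\max r)\mathbf 1$. □

From now on $\Lambda=\{1,\dots,n\}^d$. We prescribe a vector $g\ge0$ and put $\psi:=A^{-1}g$, so that $S(0)=\psi$. In terms of $w:=y-\psi$, system (3) reads

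$$w\ge0,\qquad\lambda=Aw+g-x\ge0,\qquad\langle w,\lambda\rangle=0.\tag{8}$$

The following example shows that the problems in Theorem 4.3 can be far from convex.

**Example 4.4.** Let $c>0$ be arbitrary and $z=\psi+\mathbf 1$. Call a node even or odd according to the sum of its coordinates. Put $g_i=2d$ at odd nodes and $g_i=1/(4dc)$ at even nodes. For any set $T$ of even nodes, define

$$w_i=\frac1{2+8d^2c},\quad x_i=2dw_i+g_i\quad(i\in T),\qquad w_i=x_i=0\quad(i\notin T).$$

Then (8) holds with $w>0$ on $T$ and $\lambda>0$ elsewhere, so $x$ is an interior point of $C_T$. On $C_T$ the objective is a strictly convex function of $x$. Its gradient vanishes at our point because $w_i-1+2dcx_i=0$ for $i\in T$. Hence there are at least $2^{\lfloor m/2\rfloor}$ strict local solutions.

### 4.2 Sharpness of the assumptions

In this section, $(c_n)$ is a fixed sequence of positive rationals, computable in time polynomial in $n$. We first show that the exponent in the condition $c\ge36m^2$ cannot be lowered unless P = NP. The reason is that two nodes joined by a thin free channel with length of order $\sqrt c$ can interact with the sign opposite to submodularity.

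**Theorem 4.5.** *Let $d\ge2$ and $\nu>0$, and assume that $m^\nu\le c_n\le m^{2-\nu}$ for all large $n$. Then (1) is NP-hard for the Laplacian on $\{1,\dots,n\}^d$, with $c=c_n$ and $z=S(0)+\mathbf 1$.*

*Proof.* Let $H$ be a graph as in Theorem 2.4, with $N$ vertices and $N$ large. Put $n:=N^P$, where $P$ is a sufficiently large constant, and

$$\varepsilon:=c^{-1/2},\qquad\omega:=2\sqrt{d^2-1}/\varepsilon,\qquad\rho_0:=d+\sqrt{d^2-1},\qquad\delta:=\rho_0^{-\omega}.$$

As $N\to\infty$, $\varepsilon$ tends to zero and $\delta$ decays faster than any power of $1/n$, whereas $\log(1/\delta)=O(m)$. The constants in the estimates below do not depend on $H$.

*Step 1: The geometry.* Place the drawing of $H$ in a coordinate plane and dilate it by $K:=\lceil C\omega^{1/d}\rceil$, with $C$ a large constant. By the bounds on $c$ and the choice of $P$, we have $NK=o(n)$ and $N^2K=o(\omega)$. The drawing can thus be translated to the middle of $\Lambda$, and its edges have length $o(\omega)$.

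For each edge, take a cube of side about $K/4$ centred at the midpoint of one of its dilated unit segments. These cubes are separated from each other and from the other segments. Inside each cube, replace the segment by a meander whose parallel strands are at distance at least two. This allows us to add any length up to a fixed multiple of $K^d$, with an error $O(K)$.

We obtain a subdivision of $H$ which is an induced subgraph of the grid, and in which the interior nodes of each edge $e$ form a path $W_e$ with

$$4\omega\le L_e:=|W_e|\le5\omega .$$

Let $W$ be the union of these paths. We call the vertices of $H$ *switches*, and the nodes outside the subdivision *walls*. Put $g=0$ on $W$ and $g=10dm$ on the walls. The values $g_j\ge0$ at the switches are chosen in Step 4. The desired state is $z=\psi+\mathbf 1$.

*Step 2: A lower bound.* For a set $T$ of switches, put $D:=W\cup T$ and

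$$\varphi(T):=\min\Big\{\tfrac12\|w-\mathbf 1\|^2+\tfrac c2\sum_{k\in D}(Aw+g)_k^2\;\Big|\;w=0\text{ outside }D\Big\}.\tag{9}$$

A solution of (1) has cost at most $m/2$, the cost of $x=0$. Hence $|w_k|\le1+\sqrt m$ and $|x_k|\le\sqrt m$ for all $k$, and (8) gives $\lambda>0$ on the walls. If $\lambda_k>0$ for some $k\in W$, then $w_k=x_k=0$ by Lemma 2.5, and we reach the contradiction $\lambda_k=(Aw)_k\le0$. Thus $\{\lambda=0\}=W\cup T$ for some $T$. The optimal value of (1) is therefore at least $\min_T\varphi(T)$.

*Step 3: An expansion of $\varphi$.* Let $w$ solve (9). Put $x:=Aw+g$ on $D$ and $x:=0$ elsewhere. The optimality condition is $Ax=\varepsilon^2(\mathbf 1-w)$ on $D$. With the complex vectors $U:=-w+\mathrm ix/\varepsilon$ and $b:=g+\mathrm i\varepsilon\mathbf 1$, both restricted to $D$, the two equations become

$$(A_{DD}-\mathrm i\varepsilon I)U=b.$$

They also give $c\|x\|^2=\langle\mathbf 1-w,w\rangle+c\langle g,x\rangle$. Consequently,

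$$\varphi(T)=\tfrac m2-\tfrac12\langle\mathbf 1,w\rangle+\tfrac c2\langle g,x\rangle=\tfrac m2+\tfrac1{2\varepsilon}\operatorname{Im}(b^TU),$$

where the transpose is taken without conjugation. Every node of $D$ has at most three neighbours in $D$. Diagonal dominance therefore gives $\|U\|_\infty\le\|b\|_\infty$.

We now eliminate the nodes of $W$. Let $A_e$ be the principal submatrix of $A$ on $W_e$, and put $R_e:=(A_e-\mathrm i\varepsilon I)^{-1}$. Let $t_e$ be the entry of $R_e$ linking the two ends of $W_e$. For a switch $j$, define

$$\sigma_j:=2d-\mathrm i\varepsilon-\sum_{e\ni j}(R_e)_{kk},\qquad\chi_j:=g_j+\mathrm i\varepsilon\Big(1+\sum_{e\ni j}(R_e\mathbf 1)_k\Big),$$

where $k$ denotes the end of $W_e$ adjacent to $j$. The Schur complement $Z_T$ on $T$ has diagonal entries $\sigma_j$, entries $-t_e$ for the edges of $H$ within $T$, and zeros elsewhere. We obtain

$$U_T=Z_T^{-1}\chi_T,\qquad\varphi(T)=\varphi(\emptyset)+\tfrac1{2\varepsilon}\operatorname{Im}\sum_{j\in T}\chi_jU_j.\tag{10}$$

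Let $\rho$ be the root of $\rho+\rho^{-1}=2d-\mathrm i\varepsilon$ near $\rho_0$. Then $\rho=\rho_0\exp(-\mathrm i/\omega+O(\varepsilon^2))$. Since $t_e$ is the reciprocal of a tridiagonal determinant and $L_e=O(1/\varepsilon)$,

$$t_e=\frac{\rho-\rho^{-1}}{\rho^{L_e+1}-\rho^{-L_e-1}}=(1-\rho_0^{-2})\,\rho_0^{-L_e}\exp(\mathrm iL_e/\omega)\,(1+O(\varepsilon)).\tag{11}$$

In particular, $|t_e|$ lies between constant multiples of $\delta^5$ and $\delta^4$.

Moreover, $\|A_e^{-1}\|_\infty\le1/2$, so that $R_e=A_e^{-1}+\mathrm i\varepsilon A_e^{-2}+O(\varepsilon^2)$ in the row sum norm. Introduce the rational numbers

$$s_j:=2d-\sum_{e\ni j}(A_e^{-1})_{kk},\qquad a_j:=\frac1{s_j}\Big(1+\sum_{e\ni j}(A_e^{-2})_{kk}\Big),\qquad\beta_j:=1+\sum_{e\ni j}(A_e^{-1}\mathbf 1)_k .$$

They are bounded above and below by positive constants. We take

$$g_j:=\varepsilon^2\Big(\beta_j\theta_j+\sum_{e\ni j}(A_e^{-2}\mathbf 1)_k\Big)\ge0,\qquad\theta_j\in[0,a_j].$$

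Then

$$\sigma_j=s_j\big(1-\mathrm i\varepsilon a_j+O(\varepsilon^2)\big),\qquad\chi_j=\mathrm i\varepsilon\beta_j\big(1-\mathrm i\varepsilon\theta_j+O(\varepsilon^2)\big).\tag{12}$$

Expanding $Z_T^{-1}$ about its diagonal in (10), we arrive at

$$\varphi(T)=\varphi(\emptyset)+\sum_{j\in T}\varphi_j+\sum_{e\subseteq T}J_e+O(N\delta^8).\tag{13}$$

Here, by (11) and (12), and with $e=\{j,j'\}$,

$$\varphi_j=\frac1{2\varepsilon}\operatorname{Im}\frac{\chi_j^2}{\sigma_j}=\frac{\varepsilon^2\beta_j^2}{2s_j}\big(2\theta_j-a_j+O(\varepsilon)\big),$$

$$J_e=\frac1\varepsilon\operatorname{Im}\frac{\chi_j\chi_{j'}t_e}{\sigma_j\sigma_{j'}}=\varepsilon\frac{\beta_j\beta_{j'}}{s_js_{j'}}|t_e|\big(-\sin(L_e/\omega)+O(\varepsilon)\big).$$

*Step 4: The choice of the obstacle.* Choose a power of two $h\in[\delta^7,\delta^6]$. Since $\sin<-3/4$ on $[4,5]$, every $J_e$ is at least a constant multiple of $\varepsilon\delta^5$. Hence $J_e\ge h$.

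The number $\varphi_j=\varphi(\{j\})-\varphi(\emptyset)$ is a quadratic polynomial in $\theta_j$ alone. By (9), its coefficients are rational and computable in polynomial time. It is smaller than $-h$ at $\theta_j=0$ and positive at $\theta_j=a_j$. By bisection we find, in polynomial time, a rational $\theta_j$ with $|\varphi_j+h|\le h/(8N)$. Necessarily $\theta_j=a_j/2+O(\varepsilon)$.

For every $T$, the size of $T$ minus the number of edges within $T$ is at most $\alpha(H)$. Equality holds for a maximum independent set. Thus (13) implies

$$\big|\min_T\varphi(T)-\varphi(\emptyset)+h\,\alpha(H)\big|\le h/4.\tag{14}$$

*Step 5: Feasibility.* We show that the pair $(x,w)$ of Step 3 satisfies (8) for every $T$. Complementarity holds by construction. For $j\in T$, (10) gives $U_j=\chi_j/\sigma_j+O(\delta^4)$, whence

$$w_j=-\operatorname{Re}U_j=\varepsilon^2\frac{\beta_j}{s_j}\big(a_j-\theta_j+O(\varepsilon)\big)>0 .$$

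For a switch $j\notin T$, summation over its neighbours $k\in W$ gives

$$\lambda_j=g_j+\sum_k\operatorname{Re}U_k=\operatorname{Re}\chi_j+O(\delta^4)=\varepsilon^2\beta_j\big(\theta_j+O(\varepsilon)\big)>0 .$$

Since $\|w\|_\infty\le\|b\|_\infty=O(\varepsilon)$, we have $\lambda>0$ on the walls and $x=\varepsilon^2G_D(\mathbf 1-w)\ge0$. Finally, $Aw=x\ge0$ on $W$ and $w\ge0$ outside $W$. The comparison principle gives $w\ge0$.

By Steps 2 and 5, the optimal value of (1) equals $\min_T\varphi(T)$. By (14), it determines $\alpha(H)$. All data, as well as $\varphi(\emptyset)$, are computable in time polynomial in $N$. □

For $d\ge3$, Theorem 4.5 applies to $c_n=\gamma(n+1)^4$ with any fixed rational $\gamma>0$. For $d=2$ and $\gamma\ge36$, the same family of problems is covered by Theorem 4.3.

The last result shows that the restriction on $z$ in Theorem 4.3 cannot be dropped, however large $c$ is. The same holds for the sign of $q$ in Theorem 3.4.

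**Theorem 4.6.** *Let $d\ge2$ and let $(c_n)$ be arbitrary. For the Laplacian on $\{1,\dots,n\}^d$ and $c=c_n$, problem (1) with unrestricted $z$ is NP-hard. So is problem (6) with $B=I$, $X=\mathbb R^m$ and $q$ of unrestricted sign.*

*Proof.* Up to a constant, both objectives have the form

$$\Theta=\tfrac a2\|w\|^2-\langle\zeta,w\rangle+\tfrac c2\|x\|^2,$$

with $a=1$, $\zeta=z-\psi$ or $a=0$, $\zeta=q$.

Dilate the drawing of a graph $H$ from Theorem 2.4 by the factor ten. Call its points with two even coordinates *switches*, and the midpoints of consecutive switches *links*. If an edge of $H$ now consists of an even number of steps, we modify the middle step of one of its dilated unit segments. In local coordinates, the step from $(0,0)$ to $(2,0)$ is replaced by two steps through a new switch $(1,1)$, with links $(0,1)$ and $(2,1)$ instead of $(1,0)$.

No two switches are grid neighbours, and each link is adjacent to exactly two switches. The links are the edges of a graph $H'$ which arises from $H$ by inserting an even number of vertices into each edge. Every inserted pair raises the independence number by one. It therefore suffices to determine $\alpha(H')$. We place this configuration in a planar layer of $\Lambda$, with $n=O(N)$.

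Put $\sigma:=a+4d^2c$. Choose a rational $g_0>0$ of polynomial size such that $h:=(\sigma-cg_0^2)/2$ belongs to $[c/16,c/8]$. Define

$$(g_i,\zeta_i):=\begin{cases}(g_0,\ \sigma+2dcg_0)&\text{at switches},\\(1,\ -M)&\text{at links},\\(4,\ -M)&\text{elsewhere},\end{cases}$$

where $M>2\|A\|\|G\|\|\zeta^+\|$ has polynomial size. Note that $\zeta^+$ does not depend on $M$.

Consider a solution. It satisfies $\Theta\le0$ and, by (4), $0\le w\le Gx^+$. Hence $c\|x\|\le2\|G\|\|\zeta^+\|$. If $w_i>0$ at a node which is not a switch, the variation used in Lemma 2.5 gives $aw_i+M+c(Ax)_i=0$. This contradicts the choice of $M$. Thus $w$ vanishes outside the switches.

A switch with $w_i>0$ has $x_i=2dw_i+g_0$, and its contribution to $\Theta$ is

$$\tfrac\sigma2(w_i-1)^2-h .$$

This is at least $-h$, and it is positive if $w_i<3/4$. Nodes with $w_i=0$ make nonnegative contributions. Let $T$ be the set of switches with $w_i\ge3/4$. At a link $k$ between two members of $T$, (8) gives $x_k\le-1/2$, so its contribution is at least $c/8\ge h$. Denoting the number of such links by $e(T)$, we obtain

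$$\Theta\ge-h\big(|T|-e(T)\big)\ge-h\,\alpha(H').$$

Conversely, put $w_i=1$ and $x_i=2d+g_0$ on a maximum independent set of $H'$, and $w_i=x_i=0$ elsewhere. This pair satisfies (8) and attains the bound. The optimal value is therefore $-h\,\alpha(H')$. □

## 5 Conclusions

The global solvability established in [9] for a flat obstacle extends well beyond convexity. For arbitrary obstacles, it persists without restriction in one dimension (Th. 4.1). In higher dimensions and for desired states $z=S(0)+\mathbf 1$, the transition from NP-hardness to polynomial solvability occurs at $c=m^{2+o(1)}$ (Ths. 4.3 and 4.5). This is the scaling of the elliptic problem precisely when $d=2$.

All results concern exact solutions of the discrete problem. The gap in the proof of Theorem 4.5 is exponentially small, so that theorem does not exclude efficient approximation. The constant $36$ has not been optimized. We do not know whether the planar problem with $z=S(0)+\mathbf 1$ is NP-hard for some small fixed cost parameter $\gamma$.
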